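# The Sample Cost of Locality in Distributed Estimation of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate a Gaussian graphical model with known graph when each edge weight must be computed from the data within $k$ hops of that edge. This class of estimators contains the marginal likelihood methods of Meng, Wei, Wiesel and Hero, with or without convex relaxation. We consider well-conditioned models and element-wise loss. For every $\delta>0$ we construct graphs with $n$ edges on which two hops recover all edge weights from $O(\log n)$ samples, while every one-hop estimator still has constant error with $n^{1-\delta}$ samples. On denser graphs with $p$ nodes, a single edge can require $p^{1-\delta}$ samples at any fixed radius $k$ and only $O(1)$ at radius $k+1$. In terms of the number of edges, however, the worst case improves abruptly at the second hop. With $T$ samples, a closed-form two-hop estimator has squared error $O(\log n/T+n/T^2)$ on every graph, and this is the centralized minimax rate. No fixed radius improves on it, even on series-parallel graphs whose centralized rate is $\log n/T$.

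## I. Introduction

A Gaussian graphical model (GGM) describes many variables through a network, with one parameter for each node and each edge. When the data must travel over the same network, it is attractive to estimate each parameter from the samples held near it. This paper asks how many additional samples that restriction can cost.

Meng, Wei, Wiesel and Hero [1] estimate a GGM by maximizing a convex relaxation of the marginal likelihood of each $k$-hop neighborhood. Related local estimators appear in [2]–[5]. The relaxed maximum marginal likelihood (RMML) estimator of [1] is consistent in fixed dimension, and in their experiments the second hop removed most of the gap to global maximum likelihood.

Their high-dimensional guarantee [1, Thm. 3] requires $T\gtrsim\overline R\log p$ samples, where $\overline R$ is the size of the largest local problem. This quantity is at least the maximum degree and can be of the order of its square. On networks with hubs it is therefore important to know whether the requirement comes from the analysis, from the relaxation, or from locality itself. We give three results.

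1. **Locality can cost a nearly linear number of samples.** On some graphs with $n$ edges, every one-hop estimator needs $n^{1-\delta}$ samples while two hops need $O(\log n)$. If dense graphs are allowed, a single edge can need $p^{1-\delta}$ samples at radius $k$ and $O(1)$ at radius $k+1$ (Theorem 1).
2. **Two hops attain the centralized minimax rate.** On every graph, $O(\sqrt n)$ samples suffice for a two-hop estimator to reach a fixed accuracy. In the worst case no estimator does better (Theorem 2). Neither two-hop RMML nor global maximum likelihood attains this rate.
3. **No fixed radius is optimal graph by graph.** For each $k$ there are series-parallel graphs on which $k$ hops need order $\sqrt n$ samples and $k+1$ hops need $O(\log n)$ (Theorem 3).

The closest lower bounds concern unstructured covariance matrices. Eldan [6] showed that one entry of the inverse covariance can require linearly many samples when the conditioning is unrestricted. For the residual variance of a $d$-dimensional regression with known design covariance, the rate is governed by $\sqrt d/T$ [7], [8]. For unknown, well-conditioned design covariance, Verzelen and Gassiat [8] proved an impossibility result. Kong and Valiant [9] then found the sample complexity $d^{1-\Theta(1/\log(1/\epsilon))}$ for accuracy $\epsilon$. The principle that sublinear samples reveal only finitely many moments of a covariance matrix is taken from [9].

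Those bounds apply to an observer who sees all the data, so they do not distinguish one radius from another. Here the hard instances must respect a known graph on which the problem is easy, and the difficulty must come entirely from a few unobserved nodes. We achieve this with an explicit model in which a family of noncommutative moments vanishes.

On the estimation side, element-wise theory for unknown graphs [10] assumes degrees well below the sample size. The idea of learning about a hub through its low-degree neighbors appears in structure learning [11]. Our problem is to estimate the edges *between* hubs.

Section II defines the model and the risks. Section III describes the two-hop estimator. Section IV states the main results, Section V discusses computation, and Section VI concludes. Proofs are in the appendices.

**Notation.** We write $|z|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $e_i$ for a coordinate vector. Submatrices are written $A_{\mathcal U\mathcal V}$, and $X_{\mathcal U}$ consists of the columns of $X$ indexed by $\mathcal U$. The Wishart law with dimension $d$, $N$ degrees of freedom and scale $\Sigma$ is $W_d(N,\Sigma)$. Total variation distance is $\mathrm{TV}$. The positive constants $c,C$ may change from line to line and depend only on the parameter $\lambda$ below.

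## II. Background

### A. Gaussian Graphical Models

Let $\mathcal G=(V,E)$ be a known graph with $p$ nodes and $n$ edges. Node $i$ has neighbor set $\mathcal I_i$ and degree $d_i$. The set of nodes within $k$ hops of $i$ is $\mathcal N_i^k$. We observe $T\ge1$ independent samples of $x\sim\mathsf N(0,\Sigma)$, where $J=\Sigma^{-1}$ belongs to

$$\mathcal J(\mathcal G)=\{J=J^\top:\ \|J-I\|\le\lambda,\ \ J_{ij}=0\text{ for all nonadjacent }i\ne j\}.$$

The number $\lambda\in(0,1)$ is fixed but arbitrary. Up to scaling, this is the usual assumption that the eigenvalues lie in a known interval with endpoint ratio $\kappa=(1+\lambda)/(1-\lambda)$. These models satisfy the eigenvalue and variance bounds assumed in [1]. We also put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad\lambda=\frac{2\rho}{1+\rho^2}.$$

### B. Local Estimators and Their Minimax Risk

An estimator is *$k$-hop* if each $\widehat J_{ij}$ is a function of the samples at $\mathcal N_i^k\cup\mathcal N_j^k$. It may use the whole graph and unlimited computation. The definition covers RMML, its symmetrized version, and the exact non-convex marginal likelihood estimator of [1]. It also covers any protocol with $k$ rounds of arbitrarily long messages along edges. We write $k=\infty$ for centralized estimators.

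The risks for one edge and for all edges are

$$\mathcal R_k(\mathcal G,ij)=\inf_{\widehat J}\sup_{J\in\mathcal J(\mathcal G)}\mathbb E(\widehat J_{ij}-J_{ij})^2,\qquad
\mathcal R_k(\mathcal G)=\inf_{\widehat J}\sup_{J\in\mathcal J(\mathcal G)}\mathbb E\max_{ij\in E}(\widehat J_{ij}-J_{ij})^2,$$

where the infima are over $k$-hop estimators. Both risks are nonincreasing in $k$. The zero estimator shows that both are at most $1$.

### C. Estimation from a Separator

We use two classical facts [12], [13]. Let $S\sim W_d(N,K^{-1})$ and $\nu=N-d\ge0$. For $z\neq0$,

$$\frac{z^\top Kz}{z^\top S^{-1}z}\sim\chi^2_{\nu+1}.\tag{1}$$

If $\nu\ge4$, then $\widehat K=(\nu-1)S^{-1}$ satisfies

$$\mathbb E\widehat K=K,\qquad \operatorname{Var}(y^\top\widehat Kz)=\frac{(\nu+1)(y^\top Kz)^2+(\nu-1)(y^\top Ky)(z^\top Kz)}{\nu(\nu-3)}\le\frac{2(y^\top Ky)(z^\top Kz)}{\nu-3}.\tag{2}$$

Say that a set $\mathcal U\supseteq\{i,j\}$ *isolates* the edge $ij$ if no component of $\mathcal G-\mathcal U$ is adjacent to both $i$ and $j$. This is the strong LAP condition of [4]. For example, $\mathcal N_i^1$ isolates every edge at $i$. The following standard fact is proved in Appendix A.

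**Lemma 1.** *If $\mathcal U$ isolates $ij$, then $J_{ij}=((\Sigma_{\mathcal{UU}})^{-1})_{ij}$. If each of $q$ edges has an isolating set of size at most $T/2$, they can be estimated from the samples on those sets with expected maximum squared error at most $C\log(2q)/T$.*

If the isolating sets have size at most $s$, the bound $C(s+\log 2q)/T$ therefore holds for every $T$, since the zero estimator can be used when $T<2s$.

## III. Distributed Estimation in the Presence of Hubs

Let $N=\lfloor T/21\rfloor$. If $N<16$ or $N^2<8n$, the estimator returns zero. Otherwise, call a node a *hub* if its degree exceeds $N/2$, and *light* if it does not. There are at most $4n/N\le N/2$ hubs.

### A. Edges with a Light Endpoint

An edge with a light endpoint $l$ is estimated by Lemma 1 with $\mathcal U=\mathcal N_l^1$.

### B. Edges Between Hubs

Let $i$ be a hub. Let $\mathcal S$ consist of $i$ and its hub neighbors, and let $\mathcal L$ consist of its light neighbors. Row $i$ of $J\Sigma=I$, restricted to the columns in $\mathcal S$, reads $J_{i\mathcal S}\Sigma_{\mathcal{SS}}+J_{i\mathcal L}\Sigma_{\mathcal{LS}}=e_i^\top$. Hence, for $j\in\mathcal S$,

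$$J_{ij}=K_{ij}-w^\top\beta,\qquad K=(\Sigma_{\mathcal{SS}})^{-1},\quad w=J_{\mathcal Li},\quad\beta=\Sigma_{\mathcal{LS}}Ke_j.\tag{3}$$

Node $i$ can estimate $K$ and $\beta$ by low-dimensional regressions. It may have too few samples to regress on all its neighbors and obtain $w$. However, each coordinate $w_l$ can be estimated at the light node $l$. We use three independent batches of $N$ samples.

1. From the first batch, node $l\in\mathcal L$ computes the unbiased estimate $\widetilde J_{ll}$ of $J_{ll}$ given by (2) on $\mathcal N_l^1$.
2. From the second batch, it regresses $x_l$ on $x_{\mathcal I_l}$. If $\widehat\alpha_{li}$ is the coefficient of $x_i$, it sends $\widehat w_l=-\widetilde J_{ll}\widehat\alpha_{li}$ to node $i$.
3. From the third batch, node $i$ computes $\widehat K$ by (2). For each $l\in\mathcal L$, it also computes the coefficient $\widehat\beta_l$ of $x_j$ in the regression of $x_l$ on $x_{\mathcal S}$.

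The resulting estimate is

$$\widetilde J_{ij}=\widehat K_{ij}-\widehat w^\top\widehat\beta.\tag{4}$$

### C. Aggregation

Order the hubs by decreasing degree, breaking ties arbitrarily. Each edge between hubs is assigned to its later endpoint. That node computes (4) on seven disjoint triples of batches and reports the median. The full estimator, denoted $\widehat J^{\mathrm{Hub}}$, is two-hop.

## IV. Analysis

### A. A Nearly Linear Lower Bound

For integers $k,m,D\ge1$, define a graph $\mathcal G_{k,m,D}$ as follows. It has two adjacent nodes $1$ and $2$, a set $\mathcal H$ of $4m$ nodes, and layers $\mathcal V_{a,s}$ of $D$ nodes each, for $a\in\{1,2\}$ and $1\le s\le k$. Its remaining edges are these:

- Node $a$ is joined to every node of $\mathcal V_{a,1}$.
- Every node of $\mathcal H$ is joined to every node of $\mathcal V_{1,k}\cup\mathcal V_{2,k}$.
- For $1\le s<k$, the set $\mathcal V_{a,s}\cup\mathcal V_{a,s+1}$ is a clique.

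Thus $p=2+2kD+4m$. A $k$-hop estimator of $J_{12}$ sees every variable except the $4m$ variables in $\mathcal H$.

**Theorem 1 (Nearly Linear Sample Size).** *Fix $0<r<\rho^2$. There is $c_0=c_0(\lambda,r)>0$ such that the following hold for every $\mathcal G=\mathcal G_{k,m,D}$.*

*(a) If $T\le\dfrac{(1-\lambda)^2}{20m}\,D^{m/(m+1)}$, then $\mathcal R_k(\mathcal G,12)\ge c_0^k\,r^{2m}$.*

*(b) For all $T$, $\ \mathcal R_{k+1}(\mathcal G,12)\le Cm/T$.*

*(c) If $k=1$, then $n=1+2(4m+1)D$, and $\mathcal R_2(\mathcal G)\le C(m+\log n)/T$ for all $T$.*

The proof is in Appendix B. The error floor in (a) must decay exponentially in $m$. This follows from the polynomial estimator of Kong and Valiant [9], which we adapt in Appendix D.

**Proposition 1.** *Let $m\ge2$, and let $ij$ be an edge of any graph. If $T\ge Cm(d_i+1)^{1-1/m}$, then $\mathcal R_1(\mathcal G,ij)\le C(\rho^{2m}+1/T)$.*

*Remarks:*

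1) Fix $\delta>0$ and $m\ge1/\delta$, and let $D\to\infty$. With $k=1$ the graphs have bounded average degree. Every one-hop estimator is inconsistent at $T=n^{1-\delta}$, while two hops are consistent as soon as $T/\log n\to\infty$. This holds however close $\kappa$ is to $1$.

2) For $k\ge2$ the graphs are dense, and only the edge $12$ is claimed to be easy at radius $k+1$. The exponent cannot exceed $1$, because Lemma 1 gives a one-hop error of $C/T$ for any edge once $T\ge2p$.

3) For fixed $k$ and $m$, the maximum degree $\Delta$ is of order $D$. Hence no condition $T\gtrsim\Delta^{1-\delta}\log p$ can guarantee element-wise consistency at a fixed radius. Solving the non-convex problem in [1] exactly would not change this.

### B. Minimax Optimality of Two Hops

Define

$$\mathcal M(n,T)=\min\Big\{1,\ \frac{\log n}{T}+\frac n{T^2}\Big\}.$$

**Theorem 2 (Two-Hop Minimax Rate).** *Let $n\ge2$ and $T\geq1$. For every graph with $n$ edges and every $J\in\mathcal J(\mathcal G)$,*

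$$\mathbb E\max_{ij\in E}(\widehat J^{\mathrm{Hub}}_{ij}-J_{ij})^2\le C\,\mathcal M(n,T).$$

*Conversely, some graph with $n$ edges has $\mathcal R_\infty(\mathcal G)\ge c\,\mathcal M(n,T)$.*

The upper bound is proved in Appendix E and the lower bound in Appendix G.

*Remarks:*

1) Fix a sufficiently small $\epsilon$. Consider the number of samples needed to ensure $\mathcal R_k(\mathcal G)\le\epsilon^2$ on all graphs with at most $n$ edges. For $k=1$ it is at least $c_\epsilon\, n^{1-C/\log(1/\epsilon)}$. For every $2\le k\le\infty$ it is of order $\sqrt n/\epsilon+(\log n)/\epsilon^2$. In this worst-case sense, two hops are necessary and sufficient.

2) Likelihood maximization does not attain the rate. Consider the *book graph*, formed by an edge $12$ and $D$ common neighbors of its endpoints. Every two-hop neighborhood is the whole graph, so two-hop RMML equals the global maximum likelihood estimator. Take $J=I+\lambda(e_1e_2^\top+e_2e_1^\top)$ and $T\ge7$. The clique-separator formula [14] and (2) give

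$$\mathbb E\widehat J^{\mathrm{ML}}_{12}=\lambda T\Big(\frac D{T-4}-\frac{D-1}{T-3}\Big)\ge\lambda\Big(1+\frac DT\Big).$$

Its mean squared error therefore tends to zero only if $T/n\to\infty$.

### C. Larger Neighborhoods on Sparse Graphs

Theorem 2 compares worst cases over graphs. On a given graph, a centralized estimator can still be much better than any estimator of fixed radius.

**Theorem 3 (Separation at Every Radius).** *For each $k\ge1$ there is $c_k=c_k(\lambda)>0$ with the following property. For every $n\ge2k+3$, there is a graph with $n$ edges and series-parallel components such that, for all $T$,*

$$\mathcal R_k(\mathcal G)\ge c_k\,\mathcal M(n,T),\qquad\mathcal R_{k+1}(\mathcal G)\le\frac{C\log n}{T}.$$

The proof is in Appendix G. For $k\ge2$ this is the largest possible separation, up to constants. Indeed, $\mathcal R_k\le C\mathcal M(n,T)$ on every graph by Theorem 2, and $\mathcal R_\infty\ge c\min\{1,(\log n)/T\}$ on every graph by (14) below.

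## V. Computational Complexity and Implementation

The estimator $\widehat J^{\mathrm{Hub}}$ uses only least squares. A light node $l$ performs $O(Td_l^2)$ operations, and a hub $i$ performs $O(Td_i|\mathcal S|)$.

Raw samples pass only between adjacent nodes. The information from the second hop consists of seven scalars on each edge from a light node to a hub. The communication cost is thus of the same order as that of the symmetrized one-hop estimator of [1], [2]. The difference is that a hub uses the estimates received on some edges to correct its estimates on other edges.

## VI. Conclusion

For element-wise estimation on graphs with $n$ edges, one hop can require $n^{1-\delta}$ samples. Two hops attain the centralized worst-case sample size $\sqrt n$, and no fixed radius improves on this even when $O(\log n)$ samples suffice centrally. These results complement the Frobenius bounds of [1], since Frobenius loss gives little weight to a few difficult entries.

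One quantity remains undetermined. On $\mathcal G_{1,m,D}$ with $D^{1-1/m}\ll T\ll D^{1-1/(m+1)}$, the one-hop root mean squared error of $J_{12}$ decays geometrically in $m$. Our bounds place the ratio only between $\rho^2$ and $\rho$.

## References

[1] Z. Meng, D. Wei, A. Wiesel, and A. O. Hero III, "Marginal likelihoods for distributed parameter estimation of Gaussian graphical models," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1303.4756.

[2] A. Wiesel and A. O. Hero III, "Distributed covariance estimation in Gaussian graphical models," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] Q. Liu and A. Ihler, "Distributed parameter estimation via pseudo-likelihood," in *Proc. ICML*, 2012.

[4] Y. D. Mizrahi, M. Denil, and N. de Freitas, "Distributed parameter estimation in probabilistic graphical models," in *Proc. NIPS*, 2014. arXiv:1406.3070.

[5] H. Massam and N. Wang, "Distributed parameter estimation of discrete hierarchical models via marginal likelihoods," arXiv:1310.5666, 2013.

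[6] R. Eldan, "An efficiency upper bound for inverse covariance estimation," *Israel J. Math.*, vol. 207, 2015. arXiv:1112.0669.

[7] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, 2014.

[8] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, vol. 24, 2018. arXiv:1602.08006.

[9] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018. arXiv:1805.01626.

[10] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, vol. 43, 2015.

[11] R. Tandon and P. Ravikumar, "Learning graphs with a few hubs," in *Proc. ICML*, 2014.

[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] D. von Rosen, "Moments for the inverted Wishart distribution," *Scand. J. Statist.*, vol. 15, 1988.

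[14] S. L. Lauritzen, *Graphical Models*. Oxford Univ. Press, 1996.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] L. R. Haff, "An identity for the Wishart distribution with applications," *J. Multivariate Anal.*, vol. 9, 1979.

[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proof of Lemma 1

Put $\mathcal W=V\setminus\mathcal U$. Then

$$K:=(\Sigma_{\mathcal{UU}})^{-1}=J_{\mathcal{UU}}-J_{\mathcal{UW}}(J_{\mathcal{WW}})^{-1}J_{\mathcal{WU}}.$$

The matrix $(J_{\mathcal{WW}})^{-1}$ is block diagonal over the components of $\mathcal G-\mathcal U$. So the second term has zero $(i,j)$ entry, and $K_{ij}=J_{ij}$.

Let $X$ be the data matrix, $\ell=T-|\mathcal U|+1\ge T/2$, and $\overline K=\ell(X_{\mathcal U}^\top X_{\mathcal U})^{-1}$. Apply (1) to $z=e_i\pm e_j$, for which $z^\top Kz\le4$. Since $\mathbb P(|\chi^2_\ell/\ell-1|>t)\le2e^{-\ell t^2/8}$ for $0<t<1$, polarization gives

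$$\mathbb P(|\overline K_{ij}-J_{ij}|>4t)\le4e^{-Tt^2/16},\qquad0<t\le1/2.$$

After clipping $\overline K_{ij}$ to $[-1,1]$, this holds for all $t>0$. A union bound and integration of the tail finish the proof. ∎

## Appendix B: Proof of Theorem 1

The set $\{1,2\}\cup\mathcal H$ isolates the edge $12$ and lies within $k+1$ hops of it. When $k=1$, every other edge has an endpoint of degree $4m+1$. Parts (b) and (c) therefore follow from Lemma 1.

For part (a) we use three elementary facts, which are also used in Appendix G.

*Two-point bound.* Suppose two priors on $\mathcal J(\mathcal G)$ have $J_{12}=\theta$ and $J_{12}=-\theta$, and the resulting laws of the observed data are within $1/2$ in total variation. Since $(t-\theta)^2+(t+\theta)^2\ge2\theta^2$ for all $t$, every estimator has worst-case mean squared error at least $\theta^2/2$.

*Rotation.* If $O$ is a Haar orthogonal matrix and $X$ is fixed, the law of $XO^\top$ depends only on $XX^\top$. Total variation between rotated data matrices is therefore at most total variation between their Gram matrices.

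*Parameterization.* Given $Q\succ0$ indexed by $V\setminus\{1,2\}$ and a two-column matrix $P=[f\ \ g]$, put

$$J=\begin{pmatrix}I_2+P^\top Q^{-1}P&-P^\top\\-P&Q\end{pmatrix}.\tag{5}$$

Then $(x_1,x_2)\sim\mathsf N(0,I_2)$ and $J_{12}=f^\top Q^{-1}g$. Given $(x_1,x_2)$, the other variables have law $\mathsf N(Q^{-1}(fx_1+gx_2),Q^{-1})$. Also,

$$\|J-I\|\le\|Q-I\|+\|P\|+\|P\|^2\|Q^{-1}\|.\tag{6}$$

The main step is the next lemma, proved in Appendix C.

**Lemma 2.** *Partition the coordinates of $\mathbb R^q$ into groups, with coordinate projections $\Pi_a$. Let $0\preceq\Gamma\preceq LI$ with $L\ge1$. Let $u\in\mathbb R^q$, and let $(v_\tau)_{0\le\tau\le\pi}$ be a smooth curve, with $|u|\le1$ and $|\dot v_\tau|\le1$. For a word $\mathbf a=(a_1,\dots,a_t)$ of groups, set*

$$b_{\mathbf a}=\Pi_{a_t}\Gamma\,\Pi_{a_{t-1}}\cdots\Gamma\,\Pi_{a_1}\dot v_\tau.$$

*Assume that, for all $\tau$ and all words,*

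$$v_\tau^\top b_{\mathbf a}=0\quad(1\le t\le m),\qquad u^\top b_{\mathbf a}=0\quad(1\le t\le m-1).\tag{7}$$

*Let $\xi_1,\xi_2\in\mathbb R^T$ and $\Xi\in\mathbb R^{T\times q}$ be standard Gaussian, and let $S_a\sim W_T(N',I)$, all independent. Suppose $N'\ge mN$ for an integer $N\ge T+4$. Put*

$$Y=\xi_1u^\top+\xi_2v_\tau^\top+\Xi\Gamma^{1/2},\qquad A_a=Y\Pi_aY^\top+S_a.$$

*Then the law $\mathbb P_\tau$ of $(\xi_1,\xi_2,(A_a)_a)$ satisfies*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\le\frac\pi2\sqrt{2T}\,\Big(\frac{2L^2T}{N-T-3}\Big)^{m/2}.$$

Write $c_*=(1-\lambda)^2/20$. The hypothesis of (a) and $T\ge1$ imply $D\ge20m$.

**Step 1: a banded covariance matrix.** As in lower bounds for first-order optimization [15], we use a matrix that moves information by one position per multiplication. Let $B$ be the $m\times m$ matrix with $1$ on the diagonal, $-r$ on the superdiagonal, and zeros elsewhere. Its singular values lie in $[1-r,1+r]$. The vectors $\phi=(1,r,\dots,r^{m-1})^\top$ and $\psi=(r^{m-1},\dots,r,1)^\top$ satisfy

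$$B^\top\phi=BB^\top\phi=e_1,\qquad B\psi=B^\top B\psi=e_m,\qquad\phi^\top B\psi=r^{m-1}.\tag{8}$$

Since $r<\rho^2$, we have $4r/(1+r)^2<\lambda^2$. So we can choose $\gamma=\gamma(\lambda,r)>0$ such that

$$\sigma:=(1-r)^2-2\gamma>0,\qquad\lambda_0:=\Big(1-\frac{\sigma}{(1+r)^2+2\gamma}\Big)^{1/2}<\lambda.$$

Define the $4m\times4m$ matrices

$$\Gamma_0=\frac1\sigma\begin{pmatrix}BB^\top&\gamma B\\\gamma B^\top&B^\top B\end{pmatrix}\otimes I_2,\qquad\Lambda=\frac1\sigma\begin{pmatrix}BB^\top&0\\0&B^\top B\end{pmatrix}\otimes I_2.$$

Each coordinate has a *side* in $\{1,2\}$, a *position* in $\{1,\dots,m\}$, and an index in the factor $\mathbb R^2$. Both matrices have spectrum in $[1,(1-\lambda_0^2)^{-1}]$. Hence $M=(I-\Gamma_0^{-1})^{1/2}$ has norm at most $\lambda_0$.

**Step 2: embedding in the graph.** Let $\mu=(\lambda-\lambda_0)/6$. Consider centered Gaussian vectors $y_1,\dots,y_k,h\in\mathbb R^{4m}$ whose joint concentration matrix has the quadratic form

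$$|y_k|^2+|h|^2-2y_k^\top Mh+\sum_{s<k}(y_s-\mu y_{s+1})^\top\Lambda^{-1}(y_s-\mu y_{s+1}).$$

Then $y_k$ has covariance $(I-M^2)^{-1}=\Gamma_0$. The vectors $y_s-\mu y_{s+1}$ have covariance $\Lambda$, and are independent of each other and of $y_k$. So the covariance $\Gamma$ of $(y_1,\dots,y_k)$ has blocks

$$\Gamma_{ss'}=\mu^{2k-s-s'}\Gamma_0+t_{ss'}\Lambda\tag{9}$$

for some scalars $t_{ss'}$.

Place $h$ on $\mathcal H$, and place the side-$a$ coordinates of $y_s$ on $2m$ nodes of $\mathcal V_{a,s}$. Give the other layer nodes independent standard Gaussian variables. The resulting concentration matrix $Q$ respects the graph. Since $\|\Lambda^{-1}\|\le1$,

$$\|Q-I\|\le\lambda_0+2\mu+\mu^2\le(\lambda+\lambda_0)/2.$$

Define vectors supported on the coordinates of $y_1$ by

$$f=\eta\binom\phi0\otimes\binom10,\qquad g_\tau=\eta\binom0\psi\otimes\binom{\cos\tau}{\sin\tau}.$$

Their norms are at most $\eta/\sqrt{1-r^2}$. Let $J^\tau$ be given by (5), and put $u=\Gamma f$ and $v_\tau=\Gamma g_\tau$. We have $\|\Gamma\|\le L:=1/(1-\lambda)$. By (6), a sufficiently small $\eta=\eta(\lambda,r)>0$ ensures $J^\tau\in\mathcal J(\mathcal G)$ and $|u|,|\dot v_\tau|\le1$. By (8) and (9),

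$$J^\tau_{12}=\theta\cos\tau,\qquad\theta=\mu^{2k-2}\eta^2\gamma\,r^{m-1}/\sigma.\tag{10}$$

**Step 3: vanishing moments.** Take the $2k$ layers as the groups in Lemma 2. The matrix $\Gamma$ and the group projections act as the identity on the factor $\mathbb R^2$. In that factor, $v_\tau$ has direction $(\cos\tau,\sin\tau)$ and every $b_{\mathbf a}$ has direction $(-\sin\tau,\cos\tau)$. This gives the first condition in (7).

By (8) and (9), $u$ is supported on position $1$ and $\dot v_\tau$ on position $m$. The matrix $\Gamma$ links only positions that differ by at most one. For a word of length $t\le m-1$, the vector $b_{\mathbf a}$ is therefore supported on positions at least $m-t+1\ge2$. This gives the second condition.

**Step 4: randomization.** Conjugate $J^\tau$ by an independent Haar rotation of each layer. This preserves the spectrum and the entry $J_{12}$. It also preserves the graph constraints. Between distinct parts of the graph, either all edges or none are present. Within a layer, all edges are present if $k\ge2$, and the block of $J^\tau$ is the identity if $k=1$.

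The estimator sees the samples $\xi_1,\xi_2$ at nodes $1,2$ and the rotated $T\times D$ data matrices of the layers. Their Gram matrices are the $A_a$ of Lemma 2, with $N'=D-2m$.

Take $N=\lfloor D/m\rfloor-2\ge D/(2m)$. Since $T\le c_*D/m$, we have $N\ge10T$, and so $N-T-3\ge N/2\ge D/(4m)$. Consequently

$$T\Big(\frac{2L^2T}{N-T-3}\Big)^m\le\frac{(8mL^2)^m\,T^{m+1}}{D^m}\le c_*(8L^2c_*)^m\le\frac1{20}.$$

By Lemma 2, the observed laws at $\tau=0$ and $\tau=\pi$ are within $\frac\pi2\sqrt{1/10}<\frac12$ in total variation. The two-point bound and (10) give $\mathcal R_k(\mathcal G,12)\ge\theta^2/2\ge c_0^kr^{2m}$. ∎

## Appendix C: Proof of Lemma 2

Let $F(\xi_1,\xi_2,(A_a)_a)$ be smooth and compactly supported, with $|F|\le1$. Total variation is half the supremum of $|\mathbb E_\pi F-\mathbb E_0F|$ over such $F$. It therefore suffices to bound $\frac d{d\tau}\mathbb EF$.

Let $\partial_a$ be twice the gradient with respect to the symmetric matrix $A_a$, so that $d\Phi=\frac12\sum_a\operatorname{tr}((\partial_a\Phi)\,dA_a)$ for smooth $\Phi$. It is a symmetric $T\times T$ matrix of commuting differential operators. The chain rule gives

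$$\nabla_Y\Phi=\sum_a(\partial_a\Phi)\,Y\Pi_a.\tag{11}$$

For a word $\mathbf a$ of length $t$, define the row vector $G_{\mathbf a}=\xi_2^\top\partial_{a_1}\cdots\partial_{a_t}F$. Set

$$I_t=\sum_{\mathbf a\text{ of length }t}\mathbb E[G_{\mathbf a}Yb_{\mathbf a}].$$

Since $\dot Y=\xi_2\dot v_\tau^\top$, equation (11) shows that $\frac d{d\tau}\mathbb EF=I_1$.

**Gaussian integration by parts.** If $t\le m-1$, then (7) gives $Yb_{\mathbf a}=\Xi\Gamma^{1/2}b_{\mathbf a}$. Integrating by parts in $\Xi$ and using (11),

$$\mathbb E[G_{\mathbf a}Yb_{\mathbf a}]=\sum_{s=1}^T\mathbb E\big[e_s^\top\big(\nabla_Y(G_{\mathbf a})_s\big)\Gamma b_{\mathbf a}\big]=\sum_a\mathbb E\big[G_{(\mathbf a,a)}\,Y\,\Pi_a\Gamma b_{\mathbf a}\big].$$

Since $\Pi_a\Gamma b_{\mathbf a}=b_{(\mathbf a,a)}$, we obtain $I_t=I_{t+1}$. Thus $I_1=I_m$.

**Wishart integration by parts.** Write each $S_a$ as a sum of independent matrices $S_{a,1},\dots,S_{a,m}\sim W_T(N,I)$ and an independent remainder. Put

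$$\Psi_{a,t}=I-(N-T-1)S_{a,t}^{-1}.$$

The density of $S_{a,t}$ is proportional to $\det(S)^{(N-T-1)/2}e^{-\operatorname{tr}S/2}$ on $S\succ0$. Because $N\ge T+4$, its extension by zero is continuously differentiable. Integration by parts gives the Stein–Haff identity [16]: conditionally on all other variables,

$$\mathbb E[\partial_a\Phi]=\mathbb E[\Phi\,\Psi_{a,t}]\tag{12}$$

for smooth, compactly supported $\Phi$. Apply (12) entry by entry, removing the $t$-th derivative in $G_{\mathbf a}$ by means of $S_{a_t,t}$. Each derivative uses a different independent summand, so

$$I_m=\mathbb E[F\Theta],\qquad\Theta=\sum_{\mathbf a\text{ of length }m}\xi_2^\top\Psi_{a_1,1}\cdots\Psi_{a_m,m}Yb_{\mathbf a}.$$

**Second moment.** Put $\zeta=2/(N-T-3)$. By (2), each $\Psi=\Psi_{a,t}$ has mean zero and satisfies, for fixed $y,z$,

$$\mathbb E(y^\top\Psi z)^2\le\zeta|y|^2|z|^2,\qquad\mathbb E|\Psi z|^2\le\zeta T|z|^2.\tag{13}$$

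If two words differ in slot $t$, the factor $\Psi_{a_t,t}$ occurs exactly once in the product of their terms. The terms of $\Theta$ are therefore orthogonal.

By (7), $Yb_{\mathbf a}=\xi_1(u^\top b_{\mathbf a})+\Xi\Gamma^{1/2}b_{\mathbf a}$. This vector is independent of $\xi_2$, and $\mathbb E|Yb_{\mathbf a}|^2\le T(1+L)|b_{\mathbf a}|^2$. Also $\sum_a|\Pi_az|^2=|z|^2$, so $\sum_{\mathbf a}|b_{\mathbf a}|^2\le L^{2m-2}$. Repeated use of (13) now gives

$$\mathbb E\Theta^2\le\zeta^mT^{m-1}\cdot T\cdot T(1+L)L^{2m-2}\le2T(L^2\zeta T)^m.$$

Hence $|\frac d{d\tau}\mathbb EF|\le\sqrt{2T}\,(L^2\zeta T)^{m/2}$. Integrating over $[0,\pi]$ proves the lemma. ∎

## Appendix D: Proof of Proposition 1

Let $d=d_i+1$. If $T\ge2d$, apply Lemma 1. Otherwise $N:=\lfloor T/m\rfloor\le d$.

Let $\Sigma_0$ be the covariance on $\mathcal N_i^1$, so that $J_{ij}=(\Sigma_0^{-1})_{ij}$. Its spectrum lies in $[(1+\lambda)^{-1},(1-\lambda)^{-1}]$. Let $\ell$ map this interval affinely onto $[-1,1]$. Then $|\ell(0)|=1/\lambda=(\rho+\rho^{-1})/2$. Using the Chebyshev polynomial $\mathsf T_{m+1}$, define $q(x)=\sum_{t=0}^mq_tx^t$ by

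$$1-xq(x)=\frac{\mathsf T_{m+1}(\ell(x))}{\mathsf T_{m+1}(\ell(0))}.$$

Then $|q(x)-1/x|\le4\rho^{m+1}$ on the interval, and $\sum_t|q_t|\le C^m$.

Form sample covariances $\widehat\Sigma_1,\dots,\widehat\Sigma_m$ on $\mathcal N_i^1$ from disjoint batches of size $N$. Estimate $J_{ij}$ by $\sum_tq_t(\widehat\Sigma_1\cdots\widehat\Sigma_t)_{ij}$. The mean is $q(\Sigma_0)_{ij}$, so the bias is at most $4\rho^{m+1}$.

Each $\Delta_s=\widehat\Sigma_s-\Sigma_0$ satisfies $\mathbb E(y^\top\Delta_sz)^2\le C|y|^2|z|^2/N$, and hence $\mathbb E|\Delta_sz|^2\le Cd|z|^2/N$. Expand each product into at most $2^m$ orthogonal terms. A term with $l\ge1$ centered factors has second moment at most $C^md^{l-1}/N^l\le C^md^{m-1}/N^m$. The variance of the estimator is thus at most $C^md^{m-1}/N^m$, with a larger $C$. Under the stated condition on $T$, this is at most $\rho^{2m}$. ∎

## Appendix E: Proof of the Upper Bound in Theorem 2

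If $N<16$ or $N^2<8n$, then $\mathcal M(n,T)\ge c$ and there is nothing to prove. Otherwise, Lemma 1 bounds the contribution of edges with a light endpoint by $C(\log n)/T$.

For an edge between hubs, the messages $\widehat w_l$ come from overlapping neighborhoods and are dependent. The following lemma, proved in Appendix F, controls them regardless of their number.

**Lemma 3.** *For every fixed $z\in\mathbb R^{\mathcal L}$, $\ \mathbb E(z^\top(\widehat w-w))^2\le C|z|^2/N$.*

By (3) and (4),

$$\widetilde J_{ij}-J_{ij}=(\widehat K_{ij}-K_{ij})-w^\top(\widehat\beta-\beta)-(\widehat w-w)^\top\widehat\beta.$$

Since $|\mathcal S|\le N/2$, the first term has second moment at most $C/N$ by (2).

Let $X$ be the third batch. Given $X_{\mathcal S}$, the vector $\widehat\beta$ has mean $\beta$ and covariance $((X_{\mathcal S}^\top X_{\mathcal S})^{-1})_{jj}\operatorname{Cov}(x_{\mathcal L}\mid x_{\mathcal S})$. Thus $\operatorname{Cov}(\widehat\beta)\preceq(C/N)I$. Since $|w|\le1$, the second term also has second moment at most $C/N$.

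Finally, $\widehat\beta$ is independent of $\widehat w$, and $|\beta|\le C$. By Lemma 3, the third term has second moment at most $(C/N)\,\mathbb E|\widehat\beta|^2\le(C/N)(1+d_i/N)$. Since $d_i>N/2$, we conclude that

$$\mathbb E(\widetilde J_{ij}-J_{ij})^2\le\sigma_i^2:=Cd_i/N^2.$$

The median of seven copies errs by more than $t$ only if at least four copies do. This has probability at most $35(\sigma_i/t)^8$. The sixth moment of its error is therefore at most $C\sigma_i^6$.

The $s$-th hub in the ordering has degree at most $2n/s$ and is assigned fewer than $s$ edges. Taking the maximum over edges between hubs,

$$\mathbb E\max|\widehat J^{\mathrm{Hub}}_{ij}-J_{ij}|^6\le C\sum_{s\ge1}s\Big(\frac n{sN^2}\Big)^3\le C\Big(\frac n{N^2}\Big)^3.$$

Jensen's inequality bounds the expected maximum squared error by $Cn/T^2$. ∎

## Appendix F: Proof of Lemma 3

Let $X$ be the second batch and let $\varepsilon=XJ$, with columns $\varepsilon_l$. For $l\in\mathcal L$ put

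$$a_l=X_{\mathcal I_l}(X_{\mathcal I_l}^\top X_{\mathcal I_l})^{-1}e_i,\qquad\omega_l=\widetilde J_{ll}/J_{ll}.$$

Then $a_l^\top\varepsilon_l=J_{ll}\widehat\alpha_{li}+w_l$, so

$$z^\top(\widehat w-w)=\sum_lz_lw_l(\omega_l-1)-\sum_lz_l\omega_l\,a_l^\top\varepsilon_l.$$

By (2), $\mathbb E(\omega_l-1)^2\le2/(N-d_l-4)\le8/N$. By Cauchy–Schwarz and $|w|\le1$, the first sum has second moment at most $8|z|^2/N$. The $\omega_l$ are independent of $X$ and satisfy $\mathbb E\omega_l^2\le2$. It therefore suffices to prove, for deterministic $z$, that

$$Z=\sum_lz_la_l^\top\varepsilon_l\qquad\text{satisfies}\qquad\mathbb EZ^2\le C|z|^2/N.$$

Replace the inverse in $a_l$ by $R_l=(X_{\mathcal I_l}^\top X_{\mathcal I_l}+tI)^{-1}$ with $t>0$. Then $a_l$ is smooth with bounded derivatives. We prove a bound uniform in $t$, and Fatou's lemma gives the case $t=0$.

Let $U$ be the $N\times p$ matrix with columns $z_la_l$ for $l\in\mathcal L$ and zero columns elsewhere. Index matrix entries by $\alpha,\alpha'$, and let $\partial_\alpha=\partial/\partial X_\alpha$. Then $Z=\sum_\alpha U_\alpha\varepsilon_\alpha$. Gaussian integration by parts reads $\mathbb E[\varepsilon_\alpha\Phi]=\mathbb E[\partial_\alpha\Phi]$. Since $a_l$ does not depend on column $l$ of $X$, we have $\partial_\alpha U_\alpha=0$.

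Integrating by parts twice gives the Skorokhod isometry [17] in this setting:

$$\begin{aligned}\mathbb EZ^2=\sum_\alpha\mathbb E[U_\alpha\partial_\alpha Z]&=\mathbb E\operatorname{tr}(UJU^\top)+\sum_{\alpha,\alpha'}\mathbb E[U_\alpha(\partial_\alpha U_{\alpha'})\varepsilon_{\alpha'}]\\&=\mathbb E\operatorname{tr}(UJU^\top)+\sum_{\alpha,\alpha'}\mathbb E[(\partial_{\alpha'}U_\alpha)(\partial_\alpha U_{\alpha'})].\end{aligned}$$

By $\|J\|\le2$ and Cauchy–Schwarz,

$$\mathbb EZ^2\le\sum_lz_l^2\Big(2\,\mathbb E|a_l|^2+\mathbb E\sum_\alpha|\partial_\alpha a_l|^2\Big).$$

Fix $l$, and write $H=X_{\mathcal I_l}$, $S=H^\top H$, $R=R_l$ and $a=HRe_i$. Then $|a|^2\le(S^{-1})_{ii}$, and

$$da=(I-HRH^\top)\,dH\,Re_i-HR\,dH^\top a.$$

Summing over the coordinate directions $dH$ gives

$$\sum_\alpha|\partial_\alpha a|^2\le2N|S^{-1}e_i|^2+2\operatorname{tr}(S^{-1})\,(S^{-1})_{ii}.$$

Now use (2), with $d_l\le N/2$ and $\|(\Sigma_{\mathcal I_l\mathcal I_l})^{-1}\|\le2$. It gives $\mathbb E((S^{-1})_{jj})^2\le C/N^2$ for every $j$, and $\mathbb E|S^{-1}e_i|^2\le C(1+d_l/N)/N^2$. Hence both $\mathbb E|a|^2$ and $\mathbb E\sum_\alpha|\partial_\alpha a|^2$ are at most $C/N$. ∎

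## Appendix G: Proof of Theorem 3 and the Lower Bound in Theorem 2

**The logarithmic term.** Every graph with $n\ge2$ edges satisfies

$$\mathcal R_\infty(\mathcal G)\ge c\min\{1,(\log n)/T\}.\tag{14}$$

To see this, compare $J=I$ with the $n$ models $I+\theta(e_ie_j^\top+e_je_i^\top)$, $ij\in E$. Take $\theta^2=\min\{\lambda^2/4,(\log n)/(16T)\}$. These models are pairwise $\theta$-separated in maximum norm. Each has Kullback–Leibler divergence at most $T\theta^2\le(\log n)/16$ from $J=I$. Under this condition, Fano's inequality in the form [18, Thm. 2.5] bounds the worst-case probability of an error of at least $\theta/2$ below by an absolute constant.

**A smoothing bound.** Let $S\sim W_q(D-1,I)$ with $D\ge2q+8$. For fixed $z,z'\in\mathbb R^q$,

$$\mathrm{TV}(S+zz^\top,\ S+z'z'^\top)\le|z-z'|\,(|z|+|z'|)/\sqrt D.\tag{15}$$

Indeed, let $z_t=z+t(z'-z)$ and $\Psi=I-(D-q-2)S^{-1}$. For a smooth, compactly supported $F$ with $|F|\le1$, equation (12) gives

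$$\frac d{dt}\mathbb EF(S+z_tz_t^\top)=\mathbb E[F\cdot(z'-z)^\top\Psi z_t].$$

Apply (13), with $\zeta=2/(D-q-4)\le4/D$, and integrate over $t\in[0,1]$.

**The graph for Theorem 3.** Take nodes $0,1,2$ and the edge $12$. For $a=1,2$, join $a$ to $0$ by a bundle of $D=\lfloor(n-1)/(2k+2)\rfloor$ paths. All these paths are internally disjoint, and each has $k$ internal nodes. Add isolated edges until there are $n$ edges.

Node $0$ is $k+1$ hops from nodes $1$ and $2$, and $\{0,1,2\}$ isolates the edge $12$. Every other edge has an endpoint of degree at most two. Lemma 1 gives the upper bound on $\mathcal R_{k+1}$.

For the lower bound, if $D<2kT+8$, then $n/T^2$ is at most a $k$-dependent multiple of $1/T$, and (14) suffices. Assume from now on that $D\ge2kT+8$.

Choose one path in each bundle, and let $s_a$ be the neighbor of $a$ on the chosen path. Keep all edges between internal nodes of paths, together with the two edges joining $0$ to the chosen paths. These edges form disjoint paths in $V\setminus\{1,2\}$, so their adjacency matrix $A$ has norm at most $2$. In (5), take

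$$Q=I-\tfrac\lambda4A,\qquad f=\eta e_{s_1},\qquad g=\pm\vartheta\eta e_{s_2},\qquad0<\vartheta\le1.$$

By (6), both models lie in $\mathcal J(\mathcal G)$ for a small $\eta=\eta(\lambda)$. They have $J_{12}=\pm\theta$. The Neumann series for $Q^{-1}$ has nonnegative terms, so

$$\theta=\vartheta\eta^2(Q^{-1})_{s_1s_2}\ge\vartheta\eta^2(\lambda/4)^{2k}.$$

On each bundle, $Q$ equals $I_D\otimes Q_0$ for a $k\times k$ tridiagonal matrix $Q_0$. Conjugate bundle $a$ by $O_a\otimes I_k$, with $O_1,O_2$ independent Haar matrices. This preserves the graph constraints, the spectrum and $J_{12}$.

Multiply the $T\times k$ data matrix of each path by $Q_0^{1/2}$ and vectorize it. The data from bundle $a$ become a $kT\times D$ matrix $[z_a^\pm\ \ Z_a]\,O_a^\top$. Here $z_a^\pm$ comes from the chosen path, and $Z_a$ is an independent standard Gaussian matrix. Node $0$ is unobserved.

Couple the two models by using the same samples of $(x_1,x_2)$ and the same conditional noise. Then

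$$\mathbb E|z_a^+-z_a^-|^2\le C\vartheta^2T,\qquad\mathbb E|z_a^\pm|^2\le CkT.$$

Apply (15) conditionally to each bundle, and then use Cauchy–Schwarz. The observed laws are within $C\vartheta T\sqrt{k/D}$ in total variation. Choose $\vartheta=\min\{1,c\sqrt{D/k}/T\}$ so that this is at most $1/2$. The two-point bound gives

$$\mathcal R_k(\mathcal G)\ge c_k\min\{1,n/T^2\}.$$

Together with (14), this proves Theorem 3.

**The lower bound in Theorem 2.** Take the book graph with $D=\lfloor(n-1)/2\rfloor$, adding an isolated edge if $n$ is even. If $D<2T+8$, then (14) suffices.

Otherwise, let $s$ be a common neighbor of nodes $1$ and $2$. In (5), take $Q=I$, $f=\eta e_s$ and $g=\pm\vartheta\eta e_s$, so that $J_{12}=\pm\vartheta\eta^2$. Rotate the $D$ common neighbors by one Haar matrix. The coupling above, with one bundle and $k=1$, now bounds the total variation between the laws of *all* the data by $C\vartheta T/\sqrt D$. Taking $\vartheta=\min\{1,c\sqrt D/T\}$ gives $\mathcal R_\infty(\mathcal G)\ge c\min\{1,n/T^2\}$. Combining this with (14) completes the proof. ∎
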